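# Testing the configuration model with e-values: the price of hard constraints when ensembles are not equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microcanonical e-variables have been proposed as substitutes for the growth-rate optimal e-variables of canonical maximum entropy models. The existing theory keeps the number of null constraints fixed. We study the configuration model on $n$ nodes, which has $n$ constraints and whose two ensembles are not equivalent. The alternatives have independent edges given their parameters. Their edge probabilities are of a common order and bounded away from one, and their mean degree is of order $\lambda\ge n^{\varepsilon}$. If the prior on the alternative includes independent, smooth, bounded node effects, we prove that the microcanonical e-variable loses only $O(1/\lambda)$ in e-power, although the ensembles differ by a relative entropy of order at least $n\log\lambda$. For a single alternative, we express both optimal e-powers through the spectrum of a ratio of covariance matrices, with error $o(1+\lambda^2/n)$. If this alternative is separated from the null, the loss is bounded exactly when $\lambda=O(\sqrt n)$. For $\lambda=o(\sqrt n)$, the loss is determined by the disassortative part of the alternative alone.

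## I. Introduction

A pattern in a network is usually taken seriously only if the node degrees cannot explain it. The null hypothesis for this comparison is the *configuration model*, the maximum entropy model constrained by the degree sequence. Its *microcanonical* version fixes every degree exactly. Its *canonical* version, also called the $\beta$-model [1], fixes the degrees in expectation. The two remain far apart in relative entropy as the network grows [2, 3], so it is natural to ask how much the choice matters for testing.

E-values make this question quantitative [4, 5]. An *e-variable* is a nonnegative statistic with expectation at most one under every null distribution. Its *e-power* is its expected logarithm under the alternative, and the *growth-rate optimal* (GRO) e-variable maximizes this quantity.

Giuffrida, Garlaschelli and Grünwald [6] found the microcanonical GRO e-variable exactly and showed that it is also valid for the canonical null. They proposed it as a replacement for the generally unknown canonical optimum, and gave heuristic and numerical evidence that little e-power is lost. In their examples the alternative may have many parameters, but the null has one constraint.

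This work determines the loss for the configuration model. We consider alternatives whose edge probabilities are of a common order and bounded away from one, with mean degree of order $\lambda\ge n^\varepsilon$. The range extends up to dense graphs.

- For Bayesian alternatives with independent, smooth, bounded node effects, the total loss is $O(1/\lambda)$. The approximation of [6] therefore survives the breaking of ensemble equivalence.
- For a single independent-edge alternative, we compute both optimal e-powers up to $o(1+\lambda^2/n)$. The loss comes from the directions in which the degrees fluctuate less than under the best-fitting null.
- For single alternatives separated from the null, the loss becomes unbounded precisely beyond the *structural cutoff* $\lambda\asymp\sqrt n$ of network science [7].

The closest statistical results concern exponential families of fixed dimension. Refs. [8, 9] analyze the GRO e-variable when the null and alternative covariance matrices are ordered. Hao and Grünwald [9] also compare it with the conditional e-variable, of which the microcanonical one is an instance. The Gaussian expression in Theorem 2, and the use of a narrow Gaussian prior on the null, originate in their work. Here the dimension is $n$ and the covariances need not be ordered. Conditional e-variables for $2\times2$ tables are studied further in [10], which also cites a manuscript on nested exponential families that we have not seen. We know of no earlier determination of the canonical optimum for a null that constrains all degrees of a graph.

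The proofs compare laws of degree sequences. Graphs with given degrees have been enumerated in the dense case [11], in the near-regular case [12], and for heterogeneous degrees growing as a power of $n$ [13]. We use the theorem of [11] in one step, and we adapt the ratio recursion of Liebenau and Wormald [12] to arbitrary edge weights of a common order. Theorem 1 uses no enumeration. Its proof combines score projection, as in [14], with edge switchings [15].

Section II introduces the two tests. Section III states the main theorems, and Section IV applies them to sparse and dense networks. The proofs are in the Supplementary Materials.

## II. E-variables for the configuration model

A simple graph on $n$ labelled nodes is a binary vector $\mathbf x=(x_{ij})_{i<j}$, with degree sequence $d=d(\mathbf x)$. Let $\Omega(d)$ count the graphs with degrees $d$. We write $P_q$ for the law with independent edges of probabilities $q_{ij}$. Under $P_q$, the degree sequence has law $W_q$ and covariance matrix $\Sigma(q)$. Relative entropy is denoted by $D$.

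Let $\bar P_1$ be a distribution representing the alternative, and let $W_1$ be its law of $d$.

### A. Microcanonical test

The microcanonical null consists of the uniform distributions $P_{\rm mic}(\cdot\,;d)$ on graphs with given degrees. By [6], its GRO e-variable and optimal e-power are

$$
S_{\rm mic}(\mathbf x)=\frac{\bar P_1(\mathbf x)\,\Omega(d(\mathbf x))}{W_1(d(\mathbf x))},\qquad G_{\rm mic}=\mathbb E_{\bar P_1}\log S_{\rm mic}.
$$

### B. Canonical test

The canonical null consists of all $P_p$ with $p_{ij}/(1-p_{ij})=e^{\theta_i+\theta_j}$, where $\theta\in\mathbb R^n$ is unrestricted. A prior $w_0$ gives a mixture $P^{w_0}$ with degree law $W^{w_0}$.

By Theorem 1 of [4], the optimal e-power is $G_{\rm can}=\inf_{w_0}D(\bar P_1\|P^{w_0})$. It is attained by $S_{\rm can}=\bar P_1/P^*$, where $P^*$ minimizes this divergence over the closure of the set of mixtures. Every mixture is uniform given $d$, so the chain rule gives

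$$
\Delta:=G_{\rm can}-G_{\rm mic}=\inf_{w_0}D(W_1\|W^{w_0})\ \ge 0. \tag{1}
$$

This gap is the price of hard constraints.

### C. Tame alternatives

Fix $\varepsilon>0$ and $K\ge1$. Throughout,

$$
n^{\varepsilon-1}\le\rho\le1,\qquad \lambda=n\rho .
$$

**Definition 1.** The edge probabilities $q$ are *$K$-tame* if $\rho/K\le q_{ij}/(1-q_{ij})\le K\rho$ for all $i<j$. The *canonical fit* of $q$ is the canonical $p$ with the same expected degrees.

The fit exists, is unique, and is itself tame (Lemma 1).

The two ensembles are strongly nonequivalent in this range. If a degree sequence $d$ is the mean of a tame canonical $p$, then

$$
D\big(P_{\rm mic}(\cdot\,;d)\,\|\,P_p\big)=-\log W_p(d)\ge c\,n\log\lambda . \tag{2}
$$

To see this, condition on the edges inside one half of the nodes. The degrees in that half become independent Bernoulli sums, each with largest atom $O(\lambda^{-1/2})$. By (1), the gap equals the left side of (2) when $\bar P_1=P_{\rm mic}(\cdot\,;d)$. A small gap is therefore not automatic.

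### Example A

Split the nodes into two equal communities. Use edge probability $\rho(1+a)$ within communities and $\rho(1-a)$ between them, with $\rho\le1/2$ and fixed $0<|a|<1$. This model is tame, and its canonical fit is an Erdős–Rényi graph. It is assortative for $a>0$ and disassortative for $a<0$.

## III. The microcanonical approximation under extensive constraints

### A. Bayesian alternatives

**Definition 2.** A probability density $w$ on a bounded open interval is *smooth* if it is positive and infinitely differentiable, tends to zero at both endpoints, and every derivative of $\log w$ has finite moments of all orders under $w$.

An example is $w(t)\propto e^{-1/(1-t^2)}$ on $(-1,1)$, or any rescaling of it.

Let $\omega=(\omega_{ij})$ have an arbitrary distribution on $[1/K,K]^{\binom n2}$. Independently, draw node effects $\theta_1,\dots,\theta_n$ i.i.d. from a fixed smooth density $w$. Set

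$$
\frac{q_{ij}}{1-q_{ij}}=\rho\,\omega_{ij}\,e^{\theta_i+\theta_j},\qquad \bar P_1=\mathbb E_{\omega,\theta}P_q . \tag{3}
$$

Let $w_{\rm pseudo}$ be the law of the canonical fit of $q$. This is the null prior that gives the expected degrees the same law as under the alternative, as in the pseudo approximation of [6]. The interval width of [6] is then $r=D(W_1\|W^{w_{\rm pseudo}})$.

**Theorem 1.** *For the alternative (3) and all sufficiently large $n$,*

$$
0\le\Delta\le r\le \frac C\lambda,\qquad 
\mathbb E_{\bar P_1}\left|\log\frac{S_{\rm can}}{S_{\rm mic}}\right|\le\frac C{\sqrt\lambda},
$$

*where $C$ depends only on $K$, $\varepsilon$ and $w$.*

These bounds are for the whole graph, with no division by $n$. In particular, the ratio of the two optimal e-values tends to one in probability under the alternative.

### Example B (continued from Example A)

Add smooth node effects to Example A, and put any prior on the community labels. The result is a degree-corrected block model with unknown communities, and Theorem 1 applies. It also applies to any number of blocks, and to latent-space models, as long as the affinities $\omega_{ij}$ stay in $[1/K,K]$.

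### B. Simple alternatives

Now take $\bar P_1=P_q$. The canonical optimum for a single alternative is the benchmark that defines regret in [4, 6].

Let $p$ be the canonical fit of $q$, and let $\nu_1,\dots,\nu_n$ be the eigenvalues of $\Sigma(p)^{-1}\Sigma(q)$. Put

$$
\phi(\nu)=\tfrac12(\nu-1-\log\nu),\qquad 
\Phi_+=\sum_{\nu_k>1}\phi(\nu_k),\qquad \Phi_-=\sum_{\nu_k<1}\phi(\nu_k).
$$

**Theorem 2.** *Let $q$ be $K$-tame, and let $\delta_n=(1+\lambda^2/n)\,\lambda^{-1/2}\log^3n$. For all sufficiently large $n$,*

$$
\begin{aligned}
G_{\rm can}&=D(P_q\|P_p)-\Phi_++O(\delta_n),\\
G_{\rm mic}&=D(P_q\|P_p)-\Phi_+-\Phi_-+O(\delta_n),
\end{aligned}
$$

*with constants depending only on $K$ and $\varepsilon$. In particular,*

$$
\Delta=\Phi_-+o(1+\lambda^2/n).
$$

The two sums have different roles. Mixing canonical distributions can imitate excess fluctuations of the degrees, so neither test can use them as evidence. Mixing cannot imitate reduced fluctuations. These count as evidence against the canonical null, and conditioning discards them. Section S4 constructs a function of the degrees that, multiplied by $S_{\rm mic}$, gives a valid canonical e-variable within $O(\delta_n)$ of optimal.

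## IV. Application to sparse and dense networks

Call $q$ *separated* if $\sum_{i<j}(q_{ij}-p_{ij})^2\ge\eta\,n^2\rho^2$ for a fixed $\eta>0$. Example A is separated.

**Corollary 1 (threshold).** *Every mixture of $K$-tame laws $P_q$ has $\Delta=O(1+\lambda^2/n)$. Every single $K$-tame, separated alternative has*

$$
1+\Delta\asymp1+\lambda^2/n .
$$

*For such alternatives, the gap is bounded if and only if $\lambda=O(\sqrt n)$. It is of order $n$ if and only if $\lambda\asymp n$.*

On either side of the threshold the formula simplifies. Let $\mu_i=\sum_jq_{ij}$ be the expected degrees.

**Corollary 2 (the two regimes).** *Let $q$ be $K$-tame.*

*(a) Suppose $\lambda=o(\sqrt n)$. Let $\tau_k$ be the eigenvalues of the matrix with entries $q_{ij}/\sqrt{\mu_i\mu_j}$ and zero diagonal. Then*

$$
\Delta=\sum_{\tau_k<0}\phi(1+\tau_k)+o(1).
$$

*(b) Suppose $\lambda/\sqrt n\to\infty$. Let $R_i=\Sigma(q)_{ii}/\Sigma(p)_{ii}$. Then*

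$$
\Delta=\sum_{R_i<1}\phi(R_i)+o(\lambda^2/n).
$$

Below the cutoff only the negative eigenvalues, which describe disassortative structure, contribute. Above it the loss is a sum over nodes.

### Example C (continued from Examples A and B)

In Example A, the $\pm1$ community vector gives the eigenvalue $\nu=1+a+O(\rho)$. All other eigenvalues equal $1-a^2\rho/(1-\rho)+O(1/n)$. Hence

$$
\Delta=\mathbf 1_{a<0}\,\phi(1+a)+n\,\phi\Big(1-\frac{a^2\rho}{1-\rho}\Big)+o(1+n\rho^2).
$$

If $\lambda/\sqrt n\to\gamma\in[0,\infty)$, the gap tends to $\mathbf 1_{a<0}\,\phi(1+a)+a^4\gamma^2/4$. At fixed density it grows linearly in $n$. Adding the node effects of Example B, of any fixed width, makes it vanish in all these regimes.

## V. Conclusion

For tame alternatives, the relative entropy between the two configuration ensembles greatly overstates their difference as null hypotheses. With smooth node effects, the two optimal e-values agree asymptotically. For a single alternative, the gap has an explicit spectral form, with a threshold at the structural cutoff.

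The results do not cover bounded mean degree, heavy-tailed degrees, or priors whose width shrinks with $n$. We have also not addressed the cost of computing $S_{\rm mic}$.

---

# Supplementary Materials

## S1. Preliminaries

Throughout, $n$ is large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $K,\varepsilon,w,\eta$, on fixed graph patterns, and on orders of moments and derivatives. They never depend on $n$ or $\rho$. "Tame" means $K'$-tame for such a constant $K'$.

Let $A$ be the incidence matrix, so that $d=A\mathbf x$, and let $A_e$ be its column for the pair $e=ij$. For a node vector $g$, write $g_e=g_i+g_j$. Given $q$, put

$$
\sigma_e^2=q_e(1-q_e),\qquad \mu=Aq,\qquad y=d-\mu,\qquad \psi(g)=\log\mathbb E_qe^{g\cdot y}.
$$

*Tilting by $g$* multiplies the odds of $e$ by $e^{g_e}$, and so multiplies $P_q$ by $e^{g\cdot y-\psi(g)}$. We also use

$$
s=1+n\rho^2,\qquad \beta=\sqrt{s/n}\asymp\rho+n^{-1/2},\qquad Y=\sqrt\lambda\log n .
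$$

Finally, $\kappa_{ab}$ equals $1$ if $a=b$ and $1/n$ otherwise.

### A. Tame models

**Lemma 1.** *Let $q$ be tame and $\Sigma=\Sigma(q)$.*

*(a) All eigenvalues of $\Sigma$ are of order $\lambda$, and $|(\Sigma^{-1})_{ab}|\lesssim\kappa_{ab}/\lambda$.*

*(b) The canonical fit exists, is unique, and is tame.*

*(c) For $\|z\|_\infty\le c\lambda$, there is a unique tilt $\vartheta(z)$ whose edge probabilities $q^z$ satisfy $Aq^z=\mu+z$. Moreover, $\|\vartheta(z)\|_\infty\lesssim\|z\|_\infty/\lambda$, and the Jacobian of $\vartheta$ is $\Sigma(q^z)^{-1}$.*

*(d) For every vector $v$, $P_q(|v\cdot y|>|v|Y)\le2e^{-c\log^2n}$.*

*Proof.* (a) We have $v^\top\Sigma v=\sum_e\sigma_e^2v_e^2\asymp\rho[(n-2)|v|^2+(\sum_iv_i)^2]$. Write $\Sigma=E+\Sigma^\circ$, with $E$ its diagonal part. Then

$$
\Sigma^{-1}=E^{-1}-E^{-1}\Sigma^\circ E^{-1}+E^{-1}\Sigma^\circ\Sigma^{-1}\Sigma^\circ E^{-1}.
$$

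The last two terms have entries $O(1/(n\lambda))$.

(b) Minimize the strictly convex function $D(P_q\|P_p)$ over odds $\rho e^{\theta_e}$. When $|\theta_e|\ge\log 2K$, the derivative $p_e-q_e$ of the summand for $e$ has the sign of $\theta_e$ and modulus at least $c\rho$. The function is therefore at least $c\rho\sum_e(|\theta_e|-\log2K)$, and it is $O(n^2\rho)$ at zero. So a unique minimizer exists, and it satisfies $Ap=Aq$.

Averaging $2\theta_i=\theta_{ij}+\theta_{ik}-\theta_{jk}$ over triangles gives $\sum_i|\theta_i|\le Cn$. For small $\alpha>0$, all but $\alpha n$ nodes thus have $|\theta_j|\le C/\alpha$. If $\theta_i>C/\alpha+\log2K$, then

$$
\textstyle\sum_j(p_{ij}-q_{ij})\ge c\rho((1-\alpha)n-1)-K\rho\alpha n>0,
$$

a contradiction. Hence all $\theta_j$ are bounded above. A sufficiently negative $\theta_i$ would then give $p_{ij}<q_{ij}$ for all $j$, which is also impossible.

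(c) Solve $\dot\vartheta=\Sigma^{-1}z$ for unit time from zero, with $\Sigma$ evaluated at the current tilt. By (a), $\|\dot\vartheta\|_\infty\lesssim\|z\|_\infty/\lambda$ as long as $\|\vartheta\|_\infty\le1$. Uniqueness follows from strict convexity of $\psi$.

(d) This is Bernstein's inequality, with variance $O(\lambda|v|^2)$ and summands bounded by $2|v|$. ∎

The exceptional events in (d) contribute negligibly to expectations of quantities bounded by a power of $n$.

### B. Polynomials in the edges

Put $\chi_e=(x_e-q_e)/\sigma_e^2$ and $\chi_S=\prod_{e\in S}\chi_e$. Since $P_q(\mathbf x)$ is multilinear in $q$,

$$
\frac{\partial(\chi_SP_q)}{\partial q_f}=\mathbf 1_{f\notin S}\,\chi_{S\cup f}P_q . \tag{S1}
$$

We identify an edge set with the graph it spans. Let $H$ be a fixed graph without isolated nodes, having $v$ nodes, $e$ edges and $k$ components. Its cycle rank is $\mathrm{cy}(H)=e-v+k$. Define

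$$
N(H)=n^{v/2}\rho^{-(e+\mathrm{cy}(H))/2}.
$$

An injection $\mathbf i$ of its nodes into $\{1,\dots,n\}$ gives a copy $H(\mathbf i)$.

**Lemma 2.** *Let $q$ be tame, possibly depending on a random parameter $\theta$, and let $m$ be even. If the coefficients depend only on $\theta$ and satisfy $\|c_{\mathbf i}\|_m\le\gamma$, then $\|\sum_{\mathbf i}c_{\mathbf i}\chi_{H(\mathbf i)}\|_m\lesssim\gamma N(H)$.*

*Proof.* Expand the $m$-th power and condition on $\theta$. An $m$-tuple of copies contributes only if every edge of its union is covered at least twice. The union then has $v'\le mv/2$ nodes, $k'\le mk/2$ components and $e'\ge v'-k'$ edges.

Since $\mathbb E_q|\chi_f|^j\lesssim\rho^{1-j}$ for $j\ge1$, each of the finitely many overlap patterns contributes at most a constant times

$$
\gamma^mn^{v'}\rho^{e'-me}\le\gamma^m\lambda^{v'}\rho^{-k'-me}\le\gamma^m\big(\lambda^{v/2}\rho^{-k/2-e}\big)^m=(\gamma N(H))^m.\qquad∎
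$$

### C. Switchings

Write $F\equiv F'$ when $\mathbb E[F\mid d]=\mathbb E[F'\mid d]$. An ordered tuple $C=(i,j,k,l)$ of distinct nodes defines a four-cycle and the edge vector $\zeta^C=1_{ij}-1_{jk}+1_{kl}-1_{li}$.

**Lemma 3.** *(a) If $Au=0$, then $u=\sum_C\alpha_C\zeta^C$, where $\alpha_C=u_{ij}/[2(n-1)(n-2)]$.*

*(b) If $S$ shares no edge with $C$, then*

$$
\sum_{f\in C}\zeta^C_f\chi_{S\cup f}\equiv-\sum_{T\subseteq C,\ |T|\ge2}a_T\,\chi_{S\cup T}.
$$

*Here $T$ ranges over edge subsets. Each $a_T$ is $\bar a_T$ times a polynomial in the $q_f/\rho$, $f\in T$, with bounded coefficients, and $\bar a_T$ is given in the table below.*

*Proof.* (a) Consider the coordinate $ab$ of $\sum_Cu_{ij}\zeta^C$. Because the row sums of $u$ vanish, the four summands of $\zeta^C$ contribute $u_{ab}$ times $2(n-2)(n-3)$, $2(n-3)$, $4$ and $2(n-3)$. These add up to $2(n-1)(n-2)$.

(b) Let $\xi=(1,0,1,0)$ and $\xi'=(0,1,0,1)$ be the alternating configurations on $C$. We have

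$$
\frac{\mathbf 1\{\mathbf x_C=\xi\}}{P_q(\mathbf x_C=\xi)}=\prod_{f\in C}\big(1+(\xi_f-q_f)\chi_f\big).
$$

The two configurations give the same degrees. After conditioning on all other edges, the difference of the products for $\xi$ and $\xi'$ is therefore orthogonal to every function of $d$. Expanding this difference proves the identity with $a_T=\prod_T(\xi_f-q_f)-\prod_T(\xi'_f-q_f)$. Counting the factors $q_f$ gives $\bar a_T$. ∎

| $T$ | $\bar a_T$ | $\bar a_T\,\rho\,n^{2-v(T)}N(T)$ |
|---|---|---|
| two opposite edges | $1$ | $1$ |
| path with two edges | $\rho$ | $\rho\sqrt n$ |
| path with three edges | $\rho$ | $\sqrt\rho$ |
| four-cycle | $\rho^2$ | $\sqrt\rho$ |

Both theorems use the path $q^t=p+t(q-p)$, $0\le t\le1$, starting at the canonical fit. It is uniformly tame and has constant expected degrees. Its score is

$$
U=\partial_t\log P_{q^t}=\sum_e(q_e-p_e)\chi_e ,
$$

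where $\chi$ now refers to $q^t$. Apply Lemma 3 with $u=q-p$ and $S=\emptyset$, and sum over the nodes of $C$ outside $T$. This shows that $U$ is equivalent to a sum of polynomials on the four shapes $T$, with coefficients $O(\bar a_T\rho n^{2-v(T)})$. For fixed $q$, Lemma 2 and the table give

$$
\|\mathbb E_{q^t}[U\mid d]\|_2\lesssim\sqrt s . \tag{S2}
$$

## S2. Proof of Theorem 1

By joint convexity of relative entropy, it suffices to bound $r$ for fixed $\omega$. In this section, expectations refer to $\theta\sim w^{\otimes n}$ and $\mathbf x\sim P_{q^t(\theta)}$. All bounds are uniform in $t$ and $\omega$. We will use the prior to improve (S2) to

$$
\|\mathbb E[U\mid d]\|_m\lesssim\lambda^{-1/2}\quad\text{for every even }m. \tag{S3}
$$

### A. Dependence on the node effects

Write $\partial_z=\partial/\partial\theta_z$. An array of smooth functions $c_{\mathbf i}(\theta)$, indexed by node tuples of fixed length, is *local* if for all $k\ge0$ and $m<\infty$,

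$$
\|\partial_{z_1}\cdots\partial_{z_k}c_{\mathbf i}\|_m\lesssim n^{-|\{z_1,\dots,z_k\}\setminus\mathbf i|}.
$$

We write $\mathcal L_{\mathbf i}$ for an unspecified local array. Bounded deterministic arrays are local, and so is $(\log w)'(\theta_z)$. Three rules follow from the definition.

1. Sums and products of local arrays are local in the union of their indices.
2. $\partial_z\mathcal L_{\mathbf i}=n^{-\mathbf 1\{z\notin\mathbf i\}}\mathcal L_{\mathbf i,z}$.
3. If weights $\pi_{\mathbf i\mathbf j}\ge0$ depend only on which indices coincide, then $\sum_{\mathbf j}\pi_{\mathbf i\mathbf j}\mathcal L_{\mathbf i,\mathbf j}=(\sum_{\mathbf j}\pi_{\mathbf i\mathbf j})\mathcal L_{\mathbf i}$.

For rule 3, split the sum by coincidence pattern. A free index equals one of $z_1,\dots,z_k$ in a fraction $O(1/n)$ of the terms.

**Lemma 4.** *Put $J^1=\Sigma(q)^{-1}$ and $J^0=\Sigma(p)^{-1}$. Then $q_{ij}$ and $p_{ij}$ have the form $\rho\mathcal L_{ij}$, and $J^0_{ab}$ and $J^1_{ab}$ have the form $\lambda^{-1}\kappa_{ab}\mathcal L_{ab}$.*

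*Proof.* Use simultaneous induction on the number of derivatives. Order zero is Lemma 1. Differentiating $Ap=Aq$ gives

$$
\partial_zp_{ij}=p_{ij}(1-p_{ij})\big[(J^0\Sigma(q))_{iz}+(J^0\Sigma(q))_{jz}\big].
$$

The same formula holds for $q$, with the identity matrix in place of $J^0\Sigma(q)$. Now $\Sigma(q)_{ab}=\lambda\kappa_{ab}\mathcal L_{ab}$ and $\sum_b\kappa_{ib}\kappa_{bz}\lesssim\kappa_{iz}$. Up to the order already proved, both derivatives thus have the form $\rho(\kappa_{iz}+\kappa_{jz})\mathcal L_{ijz}$.

For either inverse, with its own edge variances,

$$
\partial_zJ_{ab}=-\sum_{i<j}(J_{ai}+J_{aj})(J_{bi}+J_{bj})\,\partial_z\sigma_{ij}^2 .
$$

We also have

$$
\sum_{i,j}(\kappa_{ai}+\kappa_{aj})(\kappa_{bi}+\kappa_{bj})(\kappa_{zi}+\kappa_{zj})\lesssim n^{2-|\{a,b,z\}|}.
$$

Hence $\partial_zJ_{ab}=\lambda^{-1}\kappa_{ab}\,n^{-\mathbf 1\{z\notin\{a,b\}\}}\mathcal L_{abz}$ up to the same order. This advances the induction. ∎

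The operator $\mathsf D_a=\sum_zJ^1_{az}\partial_z$ is differentiation with respect to the expected degree $\mu_a$. Set $M_{fa}=\mathsf D_aq^t_f$. We have $\mathsf D_aq_{ij}=q_{ij}(1-q_{ij})(J^1_{ai}+J^1_{aj})$, and likewise for $p$ with $J^0$. Therefore

$$
AM=I,\qquad M_{ij,a}=n^{-1}(\kappa_{ai}+\kappa_{aj})\mathcal L_{ija}. \tag{S4}
$$

The adjoint of $\partial_z$ under the prior is $\partial_z^*=-\partial_z-(\log w)'(\theta_z)$. No boundary terms occur for our functions. Indeed, if $f$ and $f'$ have all moments, then $f^2w$ has an integrable derivative and is bounded, so $fw\to0$ at the endpoints.

### B. Reducing the score

A *term of size $\gamma N(H)$* is a sum $F=\gamma\sum_{\mathbf i}c_{\mathbf i}\chi_{H(\mathbf i)}$, with $c$ local and $H$ nonempty. By Lemma 2, all its $L^m$ norms are at most a constant times its size.

**Lemma 5.** *Let $F$ be a term of size $\Gamma$, and choose an edge of $H$. Then $F$ is equivalent to $F_0$ plus boundedly many terms of size $O(\Gamma\lambda^{-1/2})$, where $\|F_0\|_m\lesssim\Gamma\lambda^{-1/2}$ for every even $m$. If the chosen edge touches another edge of $H$, then $F_0$ is also a term of size $O(\Gamma\lambda^{-1/2})$.*

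*Proof.* In the copy $S=H(\mathbf i)$, let $ab$ be the chosen edge and $S'=S\setminus\{ab\}$. By (S4), the vector $u=1_{ab}-M_{\cdot a}-M_{\cdot b}$ lies in the kernel of $A$. We split

$$
\chi_S=\sum_{f\notin S'}(M_{fa}+M_{fb})\chi_{S'\cup f}+\sum_{f\notin S'}u_f\chi_{S'\cup f}. \tag{S5}
$$

*The first sum.* By (S1), it equals $(\mathsf D_a+\mathsf D_b)(\chi_{S'}P_{q^t})/P_{q^t}$. After integration by parts, its contribution to $F$ is equivalent to

$$
F_0=\gamma\sum_{\mathbf i}\chi_{S'}\sum_z\partial_z^*\big[(J^1_{az}+J^1_{bz})c_{\mathbf i}\big].
$$

Let $l\in\{0,1,2\}$ count the endpoints of $ab$ that are absent from $S'$. Sum over them, and let $\mathbf i'$ denote the remaining indices. The coefficient of $\chi_{S'}$ becomes $\gamma n^l\lambda^{-1}\mathcal L_{\mathbf i'}$. Also $N(S')\le n^{-l/2}\rho^{1/2}N(S)$. For $l\le1$, this gives a term of size at most $\Gamma\lambda^{-1/2}$.

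For $l=2$, the coefficient is $\gamma n\lambda^{-1}X$, where $X=\sum_z\partial_z^*h_{\mathbf i',z}$ and $h$ is local. Since $X/n$ is local in $\mathbf i'$, we have $\sum_z\|\partial_zX\|_m\lesssim n$. Integration by parts and Hölder's inequality give

$$
\mathbb EX^m=(m-1)\sum_z\mathbb E[X^{m-2}h_{\mathbf i',z}\,\partial_zX]\lesssim n\|X\|_m^{m-2}.
$$

Thus $\|X\|_m\lesssim\sqrt n$. Lemma 2, with $N(\emptyset)=1$, gives the bound on $F_0$.

*The second sum.* Decompose $u$ by Lemma 3(a). By (S4),

$$
\alpha_C=n^{-|V(C)\setminus\{a,b\}|}\mathcal L_{a,b,C}.
$$

If $C$ shares no edge with $S'$, apply Lemma 3(b) conditionally on $\theta$. Otherwise keep the individual summands $T=\{f\}$, $f\in C\setminus S'$, and put $\bar a_T=1$. In both cases the new graph is $S^*=S'\cup T$.

Group the summands by the overlap pattern of $C$ and $S$. Suppose $C$ has $j$ nodes in $V(S)\setminus\{a,b\}$ and $k$ nodes outside $V(S)$. Then $\alpha_C=n^{-j-k}\mathcal L$. Summing over the $v(S)+k-v(S^*)$ nodes outside $S^*$ gives coefficients

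$$
\gamma\,\bar a_T\,n^{v(S)-v(S^*)-j}\mathcal L .
$$

Since $v(S^*)\ge v(S)-2+v(T)-j$, the new size divided by $\Gamma$ is at most

$$
\bar a_T\,n^{1-v(T)/2-j/2}\,\rho^{-[\,|T|-1+\mathrm{cy}(S^*)-\mathrm{cy}(S)\,]/2}. \tag{S6}
$$

If $|T|=1$, then $C$ shares an edge with $S'$, so $j\ge1$. The cycle rank increases by at most one. Hence (S6) is at most $\lambda^{-1/2}$.

If $|T|\ge2$, then $S'$ and $T$ share at most $j+2$ nodes, so $\mathrm{cy}(S^*)\le\mathrm{cy}(S)+\mathrm{cy}(T)+j+1$. Hence (S6) is at most $\lambda^{-1-j/2}$ times the last column of the table. This is $O(\sqrt s/\lambda)=O(\lambda^{-1/2})$. ∎

By Lemmas 3 and 4, $U$ is equivalent to a sum of terms with the sizes in the table. Apply Lemma 5 to the two-edge paths. Their size $\rho\sqrt n$ drops to $O(\sqrt\rho)$, and all resulting pieces are terms. Every term now has size $O(1)$. One more application of Lemma 5 to each of them proves (S3).

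### C. From the score to the gap

Let $W_t=\mathbb E_\theta W_{q^t(\theta)}$, so that $W_0=W^{w_{\rm pseudo}}$. Since $\partial_t\log W_t=\mathbb E[U\mid d]$, Minkowski's inequality and (S3) give

$$
\sum_d\big|W_1(d)^{1/m}-W_0(d)^{1/m}\big|^m\lesssim\lambda^{-m/2}. \tag{S7}
$$

Write $r=\sum_d[W_1\log(W_1/W_0)-W_1+W_0]$. Where $W_1\le2W_0$, the summand is $O((\sqrt{W_1}-\sqrt{W_0})^2)$. By (S7) with $m=2$, these points contribute $O(1/\lambda)$.

The other points have $W_1$-probability $O(\lambda^{-m/2})$, again by (S7). Tameness gives $\log(W_1/W_0)\lesssim n^2$ everywhere. Choosing $m\ge2+4/\varepsilon$ proves $r\lesssim1/\lambda$, and $\Delta\le r$ follows from (1).

Finally, return to the full mixture over $\omega$, and let $W^*$ be the degree law of $P^*$. Then $S_{\rm can}/S_{\rm mic}=W_1/W^*$ and $D(W_1\|W^*)=\Delta$. By Pinsker's inequality,

$$
\mathbb E_{\bar P_1}|\log(W_1/W^*)|\le\Delta+\|W_1-W^*\|_1\le\Delta+\sqrt{2\Delta}.\qquad∎
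$$

## S3. The information in the degree sequence

From now on $q$ is fixed. Put $\Sigma_t=\Sigma(q^t)$ and $Z_t=\Sigma_0^{-1}-\Sigma_t^{-1}$.

The expected degrees agree along the path. So $\Sigma_t-\Sigma_0$ has diagonal entries $O(n\rho^2)$ and off-diagonal entries $O(\rho)$, and its columns have Euclidean norm $O(\lambda\beta)$. With Lemma 1(a), for each coordinate vector $\mathbf e_i$,

$$
|(\Sigma_t-\Sigma_0)\Sigma_0^{-1}\mathbf e_i|\lesssim\beta,\qquad |Z_t\mathbf e_i|\lesssim\beta/\lambda,\qquad \Phi_++\Phi_-\lesssim s. \tag{S8}
$$

**Proposition 1.** $D(W_q\|W_p)\le\Phi_++\Phi_-+O(\delta_n)$.

We treat $\rho\le\rho_0$ and $\rho\ge\rho_0$ separately, for a small constant $\rho_0$.

### A. Ratios of degree probabilities

The next lemma adapts the contraction idea of [12].

**Lemma 6.** *Let $q$ be tame and $\rho\le\rho_0$. If $d=\mu+y$ is an integer vector with even sum and $\|y\|_\infty\le2Y$, then for every pair $e$,*

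$$
\log\frac{W_q(d-A_e)}{W_q(d)}=\vartheta_e(y)+O(1/n).
$$

*Proof.* Consider all even-sum integer vectors with $\|y\|_\infty\le4Y$. Their entries are of order $\lambda$, so they satisfy the Erdős–Gallai inequalities when $\rho_0$ is small. Let $\pi_e(d)=P_q(x_e=1\mid d)$.

A graph containing $ab$ admits at least $\sum_id_i-O(\lambda^2)\gtrsim n\lambda$ switchings that replace $ab,kl$ by $bk,la$. Each resulting graph arises in $O(\lambda^2)$ ways, and a switching changes $P_q$ by a bounded factor. Hence $\pi_e(d)\lesssim\rho$.

Deleting the edge $e$ gives the exact identity

$$
W_q(d)\,\frac{\pi_e(d)}{q_e}=W_q(d-A_e)\,\frac{1-\pi_e(d-A_e)}{1-q_e}.
$$

In particular, $\pi_e(d)>0$ when $\|y\|_\infty\le4Y-1$. There, put $h_e(d)=\log(\pi_e(d)/q_e^y)$.

We have $|\pi_e(d)-q_e^y|\lesssim\rho\min(1,|h_e(d)|)$. Also $q_e^y$ changes by $O(1/n)$ when $y$ changes by $A_e$. The identity becomes

$$
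\log\frac{W_q(d-A_e)}{W_q(d)}=\vartheta_e(y)+h_e(d)+O\Big(\frac1n+\rho\min\{1,|h_e(d-A_e)|\}\Big). \tag{S9}
$$

For integers $0\le k\le Y$, let $H_k$ be the maximum of $|h_e(d)|$ over $e$ and $\|y\|_\infty\le2Y+k$. Fix $k\le Y-1$ and such a $d$, and put $\xi=1/n+\rho\min(1,H_{k+1})$.

Take distinct nodes $a,v,v',z$, and write $d'=d-A_{av'}$ and $d''=d-A_{av}$. Since $A_{av}+A_{v'z}=A_{av'}+A_{vz}$, we can apply (S9) along two routes to the same vector. The tilts cancel up to $O(1/(n\lambda))$ by Lemma 1(a,c). We obtain

$$
b:=h_{av}(d)-h_{av'}(d)=h_{vz}(d')-h_{v'z}(d'')+O(\xi). \tag{S10}
$$

For $z\notin\{a,v,v'\}$, define $\alpha_z=q_{vz}^{d'-\mu}/d'_v$ and $\alpha_z'=q_{v'z}^{d''-\mu}/d''_{v'}$. The rows of both $\pi(d)$ and $q^{d-\mu}$ sum to $d$. So each of

$$
\sum_z\alpha_z,\quad\sum_z\alpha'_z,\quad\sum_z\alpha_ze^{h_{vz}(d')},\quad\sum_z\alpha'_ze^{h_{v'z}(d'')}
$$

lies in $[1-O(1/n),1]$. Tameness gives $\alpha_z\ge c\,\alpha'_z$ for a constant $c\in(0,1)$. Exponentiate (S10) and split $\alpha_z=c\alpha'_z+(\alpha_z-c\alpha'_z)$ to get

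$$
1\ge e^{b-O(\xi)}\big[c+(1-c)e^{-H_{k+1}}-O(1/n)\big].
$$

By concavity of the logarithm, $b\le\min\{\log(1/c),(1-c)H_{k+1}\}+O(\xi)$.

The row $(h_{av}(d))_v$ has a nonnegative entry and a nonpositive entry, again because the row sums agree. The bound on its differences $b$ therefore also bounds $H_k$. The constants do not depend on $\rho_0$, so for small $\rho_0$,

$$
H_k\le\min\{C,\ (1-c/2)H_{k+1}+C/n\}.
$$

Since $Y/\log n\to\infty$, iteration gives $H_1\lesssim1/n$. Now use (S9). ∎

### B. Proof of Proposition 1 for $\rho\le\rho_0$

Define

$$
L_t=\log(W_{q^t}/W_p),\qquad \mathcal R_t=L_t-\tfrac12y^\top Z_ty .
$$

We first bound the variance of $\mathcal R_t$ under $P_{q^t}$.

Let $\Sigma$ stand for either $\Sigma_0$ or $\Sigma_t$, with off-diagonal part $\Sigma^\circ$. The rows of $\Sigma^\circ\Sigma^{-1}$ have norm $O(n^{-1/2})$. By Lemma 1(d) and (S8), outside a negligible event,

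$$
\|y\|_\infty\le2Y,\qquad\|\Sigma^\circ\Sigma^{-1}y\|_\infty\lesssim Y/\sqrt n,\qquad\|Z_ty\|_\infty\lesssim\beta Y/\lambda ,
$$

and these bounds continue to hold after any one edge is added.

For either model, put $\xi_i=e^{\vartheta_i(y)}-1=O(Y/\lambda)$. Tilting changes an edge probability $q_{ij}$ by

$$
\frac{\sigma_{ij}^2(\xi_i+\xi_j+\xi_i\xi_j)}{1+q_{ij}(\xi_i+\xi_j+\xi_i\xi_j)} .
$$

Summing over $j$ gives

$$
y_i=(\Sigma\xi)_i+\xi_i(\Sigma^\circ\xi)_i+O(\rho\log^2n).
$$

For $\xi'=\xi-\Sigma^{-1}y$, it follows that

$$
\|\xi'\|_\infty\lesssim\frac{\beta\log^2n}\lambda+\frac Y\lambda\|\xi'\|_\infty .
$$

The last term can be absorbed, because $Y/\lambda\to0$. The tilts of the two models therefore satisfy

$$
\vartheta_i^0-\vartheta_i^t=(\xi_i^0-\xi_i^t)\big(1+O(Y/\lambda)\big)=(Z_ty)_i+O(\beta\lambda^{-1}\log^2n).
$$

Apply Lemma 6 to both models. Since $1/n\lesssim\beta/\lambda$ and $A_e^\top Z_tA_e=O(\beta/\lambda)$, flipping any edge changes $\mathcal R_t$ by $O(\beta\lambda^{-1}\log^2n)$ outside the negligible event. On that event, $\mathcal R_t$ is bounded by a power of $n$. The Efron–Stein inequality gives

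$$
\operatorname{Var}_{q^t}\mathcal R_t\lesssim n^2\rho\,\beta^2\lambda^{-2}\log^4n=s\lambda^{-1}\log^4n .
$$

Differentiating along the path,

$$
\frac{d}{dt}D(W_{q^t}\|W_p)=\mathbb E_{q^t}[UL_t]=\tfrac12\operatorname{tr}(Z_t\dot\Sigma_t)+\operatorname{Cov}_{q^t}\big(\mathbb E_{q^t}[U\mid d],\mathcal R_t\big).
$$

The covariance is $O(\delta_n)$ by (S2). The trace term is the derivative of

$$
\tfrac12\big[\operatorname{tr}(\Sigma_0^{-1}\Sigma_t)-n-\log\det(\Sigma_0^{-1}\Sigma_t)\big],
$$

which equals $0$ at $t=0$ and $\Phi_++\Phi_-$ at $t=1$. ∎

### C. Proof of Proposition 1 for $\rho\ge\rho_0$

Here $\delta_n\asymp\sqrt n\log^3n$. We use the following consequence of Theorem 1.4 of Barvinok and Hartigan [11] and the bounds on its correction factor stated directly after it.

*If a canonical $p'$ has all entries in a fixed compact subset of $(0,1)$, and $d=Ap'$ is an integer vector with even sum, then*

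$$
W_{p'}(d)\asymp\det(2\pi\Sigma(p'))^{-1/2}. \tag{S11}
$$

For general tame $q$ we need only the upper bound

$$
\max_dW_q(d)\le e^{O(\sqrt n\log^2n)}\det(2\pi\Sigma(q))^{-1/2}. \tag{S12}
$$

To prove it, note that at every density

$$
|\mathbb E_qe^{\mathrm ig\cdot d}|\le\Lambda_q(g):=\exp\Big\{-\sum_e\sigma_e^2(1-\cos g_e)\Big\}. \tag{S13}
$$

By Fourier inversion, it suffices to bound the average of $\Lambda_q$ over the torus. The region $\Lambda_q\le n^{-n}$ contributes less than the right side of (S12).

Elsewhere, $\sum_e\|g_e\|^2\lesssim n\log n$, where $\|\cdot\|$ denotes distance to $2\pi\mathbb Z$. Averaging over triangles gives $\sum_i\|2g_i\|^2\lesssim\log n$. Thus all but $O(\sqrt n\log n)$ coordinates lie within $n^{-1/4}$ of $0$ or $\pi$. The smaller of these two classes has size $O(\log n)$, since every mixed pair has $\|g_e\|\ge1$.

Shifting all coordinates by $\pi$ leaves $\Lambda_q$ unchanged. After this shift if necessary, $|g_i|\le n^{-1/4}$ outside a set of $k=\lceil C\sqrt n\log n\rceil$ nodes. There are at most $2n^k$ choices of set and shift.

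For each choice, discard the edges meeting the set. On the other edges use $1-\cos g_e\ge(1-n^{-1/2})g_e^2/2$. The Gaussian integral is at most $e^{O(\sqrt n)}\det(2\pi\Sigma')^{-1/2}$, where $\Sigma'$ is the degree covariance of the remaining graph. This matrix differs from a principal submatrix of $\Sigma(q)$ by a diagonal matrix with entries $O(k)$. Interlacing and Lemma 1(a) give $\log\det\Sigma'=\log\det\Sigma(q)+O(k\log n)$. This proves (S12).

Now take a degree sequence with $\|y\|_\infty\le Y$. Tilting gives

$$
\log W_q(d)=\log W_{q^y}(d)-\int_0^1\vartheta(\tau y)\cdot y\,d\tau .
$$

Taylor expansion and Lemma 1 give $\|\vartheta(\tau y)-\tau\Sigma_1^{-1}y\|_\infty\lesssim Y^2/\lambda^2$. So the integral is $\frac12y^\top\Sigma_1^{-1}y+O(\delta_n)$. Also $\log\det\Sigma(q^y)=\log\det\Sigma_1+O(nY/\lambda)$. The same statements hold for $p$ and $\Sigma_0$.

Applying (S12) to $q^y$ and (S11) to $p^y$ yields

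$$
\log\frac{W_q(d)}{W_p(d)}\le\tfrac12y^\top Z_1y-\tfrac12\log\det(\Sigma_0^{-1}\Sigma_1)+O(\delta_n).
$$

Take expectations under $P_q$ and use Lemma 1(d). ∎

## S4. Proof of Theorem 2

Put $\Theta=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$. Its eigenvalues $\nu_k$ lie in a fixed compact subset of $(0,\infty)$. Define $\mathsf T$, $V$ and $B$ as $\Sigma_0^{-1/2}f(\Theta)\Sigma_0^{-1/2}$ for

$$
f(\nu)=(\nu-1)_+,\qquad(1-1/\nu)_+,\qquad(1/\nu-1)_+,
$$

respectively. In each case $|f(\nu)|\lesssim|\nu-1|$ on the spectrum. By (S8), every column of these three matrices has norm $O(\beta/\lambda)$. In this section, $\psi$ and $\vartheta$ refer to $p$.

### A. A null prior that absorbs excess fluctuations

**Proposition 2.** *Let $w_0$ tilt $p$ by $g\sim\mathcal N(0,\mathsf T)$. Then $\mathbb E_q\log(P^{w_0}/P_p)\ge\Phi_+-O(s/\lambda)$.*

*Proof.* Write $\psi(g)=\frac12g^\top\Sigma_0g+\psi_3(g)$. Completing the square gives

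$$
\frac{P^{w_0}}{P_p}=\det(I+\mathsf T\Sigma_0)^{-1/2}\,e^{y^\top Vy/2}\;\mathbb E_{g\sim\mathcal N(Vy,V)}e^{-\psi_3(g)} .
$$

Under $P_q$, the logarithm of the first two factors has expectation $\Phi_+$. By Jensen's inequality, it remains to bound $\mathbb E\psi_3(g)$, where $\mathbf x\sim P_q$ and $g\sim\mathcal N(Vy,V)$.

Each $g_e$ is the sum of two independent centered variables. One is Gaussian, with variance $O(\beta/\lambda)$. The other is a Bernoulli sum, with summands $O(\beta/\lambda)$ and variance $O(\beta^2/\lambda)$. Hence $|\mathbb Eg_e^3|\lesssim\beta^3/\lambda^2$, and Bernstein's inequality gives $\mathbb E[g_e^4e^{|g_e|}]\lesssim\beta^2/\lambda^2$. Taylor expansion, edge by edge, now gives

$$
|\mathbb E\psi_3(g)|\lesssim\rho\sum_e\big(|\mathbb Eg_e^3|+\mathbb E[g_e^4e^{|g_e|}]\big)\lesssim s/\lambda.\qquad∎
$$

### B. An e-variable that detects reduced fluctuations

Let $\mathcal B=\{y:\|y\|_\infty\le Y\}$, and define

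$$
F(y)=\tfrac12y^\top By-\tfrac12\sum_iB_{ii}y_i .
$$

**Proposition 3.** *For a sufficiently large constant $C$,*

$$
E_0=\frac1n+\Big(1-\frac1n\Big)e^{-C\delta_n}\det(I+B\Sigma_0)^{1/2}\,\mathbf 1_{\mathcal B}(y)\,e^{-F(y)}
$$

*is an e-variable for the whole canonical null, and $\mathbb E_q\log E_0\ge\Phi_--O(\delta_n)$.*

*Proof.* We have $\frac12\log\det(I+B\Sigma_0)-\mathbb E_qF=\Phi_-$. With Lemma 1(d), this gives the e-power. We prove validity in three steps.

*Step 1: reduction to tame nulls.* This is a variant of Csiszár's projection argument [16]. Let $P'$ be any canonical distribution, obtained by tilting $p$ by some $g'\in\mathbb R^n$. Choose $z\in\mathcal B$ to minimize $D(P_{p^z}\|P')+F(z)$. First-order optimality gives

$$
(\vartheta(z)-g'+\nabla F(z))\cdot(y-z)\ge0\qquad(y\in\mathcal B).
$$

Also $\log(P_{p^z}/P')=D(P_{p^z}\|P')+(\vartheta(z)-g')\cdot(y-z)$. Consequently, on $\mathcal B$,

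$$
P'e^{-F(y)}\le e^{-F(z)}P_{p^z}\,e^{-(y-z)^\top B(y-z)/2}.
$$

Write the last factor as a Gaussian characteristic function. By (S13), with $\Lambda=\Lambda_{p^z}$,

$$
\mathbb E_{P'}[\mathbf 1_{\mathcal B}e^{-F}]\le e^{\frac12\sum_iB_{ii}z_i}\;\mathbb E_{g\sim\mathcal N(0,B)}\Lambda(g). \tag{S14}
$$

*Step 2: the Gaussian average.* We use Gaussian domination, in the spirit of [17]. The function $\Lambda$ is the characteristic function of a symmetric compound Poisson vector $X$. For any vector $a$,

$$
\mathbb E\Lambda(g+a)=\mathbb E\big[e^{\mathrm ia\cdot X}e^{-X^\top BX/2}\big]\le\mathbb E\Lambda(g).
$$

Let $\pi$ be the law $\mathcal N(0,B)$ reweighted by $\Lambda$. Shifting the Gaussian by $Bv$ shows that $\mathbb E_\pi e^{v\cdot g}\le e^{v^\top Bv/2}$ for all $v$. Hence $\mathbb E_\pi g_e^4\lesssim\beta^2/\lambda^2$.

Put $\Sigma'=\Sigma(p^z)$ and $\Psi=\frac12g^\top\Sigma'g+\log\Lambda$. Then $0\le\Psi\lesssim\rho\sum_eg_e^4$, so $\mathbb E_\pi\Psi\lesssim s/\lambda$. By Jensen's inequality,

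$$
\det(I+B\Sigma')^{-1/2}=\mathbb E[\Lambda e^{-\Psi}]\ge e^{-O(s/\lambda)}\,\mathbb E\Lambda . \tag{S15}
$$

*Step 3: dependence on $z$.* Put $\Xi=\Sigma'-\Sigma_0$. Its diagonal entries are $z_i+O(\rho Y)$, and its other entries are $O(Y/n)$. Thus

$$
\|\Xi\|_{\rm op}\lesssim Y,\qquad\|\Xi-\operatorname{diag}(z)\|_F\lesssim Y\sqrt s,\qquad\|B\|_F\lesssim\sqrt s/\lambda .
$$

For $\Sigma$ on the segment from $\Sigma_0$ to $\Sigma'$, the matrix $B-(I+B\Sigma)^{-1}B$ is positive semidefinite. Its trace is at most $\operatorname{tr}(B\Sigma B)\lesssim s/\lambda$. Differentiating along the segment gives

$$
\log\frac{\det(I+B\Sigma')}{\det(I+B\Sigma_0)}=\operatorname{tr}(B\Xi)+O(sY/\lambda)=\sum_iB_{ii}z_i+O(sY/\lambda).
$$

Insert this and (S15) into (S14). The terms linear in $z$ cancel, leaving

$$
\mathbb E_{P'}[\mathbf 1_{\mathcal B}e^{-F}]\le e^{O(\delta_n)}\det(I+B\Sigma_0)^{-1/2}
$$

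uniformly in $P'$. ∎

### C. Matching the bounds

The statistic $E_0$ depends only on $d$, and $\mathbb E[S_{\rm mic}\mid d]=1$ under every canonical distribution. So $S_{\rm mic}E_0$ is a canonical e-variable. Proposition 3, then (1) with Proposition 2, and then Proposition 1 give

$$
\Phi_--O(\delta_n)\le\Delta\le D(W_q\|W_p)-\Phi_++O(\delta_n)\le\Phi_-+O(\delta_n).
$$

Hence $\Delta=\Phi_-+O(\delta_n)$ and $D(W_q\|W_p)=\Phi_++\Phi_-+O(\delta_n)$. The chain rule $G_{\rm mic}=D(P_q\|P_p)-D(W_q\|W_p)$ completes the proof of Theorem 2. ∎

## S5. Proofs of the corollaries

We use one perturbation fact. Consider pairs of symmetric matrices with spectra in a fixed compact subset of $(0,\infty)$. As a function of such a pair, $\sqrt{\Phi_-}$ is Lipschitz in Frobenius norm. Indeed, the inverse square root is Lipschitz there, the Hoffman–Wielandt inequality controls the eigenvalues of $\Theta$, and $\nu\mapsto\mathbf 1_{\nu<1}\sqrt{\phi(\nu)}$ is Lipschitz on compact subsets of $(0,\infty)$.

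**Corollary 2(b).** The off-diagonal parts of $\Sigma_0/\lambda$ and $\Sigma_1/\lambda$ have bounded Frobenius norm. So at every density,

$$
\sqrt{\Phi_-}=\Big(\sum_{R_i<1}\phi(R_i)\Big)^{1/2}+O(1). \tag{S16}
$$

Together with $\Phi_-\lesssim s$ and Theorem 2, this proves (b).

**Corollary 2(a).** Write $p_{ij}/(1-p_{ij})=f_if_j$. Tameness gives $f_i\asymp\sqrt\rho$. Since $1/n\le\rho$, we have $\mu_i=(1+O(\rho))f_i\sum_jf_j$, and hence

$$
p_{ij}=(1+O(\rho))\frac{\mu_i\mu_j}{\sum_k\mu_k}.
$$

Let $\mathsf N$ be the matrix in the statement, and let $v$ be the unit vector proportional to $(\sqrt{\mu_i})_i$. Multiply both covariances on each side by $\operatorname{diag}(\mu)^{-1/2}$, which does not change the $\nu_k$. Up to Frobenius error $O(\rho\sqrt n)=o(1)$, they become $I+vv^\top$ and $I+\mathsf N$.

Since $\mathsf Nv=v$, the eigenvalues of this pair are $1$ and $1+\tau_k$ for the remaining eigenvalues of $\mathsf N$. The perturbation fact and Theorem 2 prove (a).

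**Corollary 1.** The upper bound follows from Theorem 2 and (S8). It extends to mixtures because (1) is convex in the alternative.

For the lower bound, put $u=q-p$ and $c_i=f_i+1/f_i$. The weights $c_i$ are all of the same order, and they satisfy

$$
(c_i+c_j)\,p_{ij}=f_i+f_j .
$$

Because $Au=0$, we have $(\Sigma_0-\Sigma_1)_{ii}=\sum_j(u_{ij}^2+2u_{ij}p_{ij})$ and $\sum_{i<j}(f_i+f_j)u_{ij}=0$. Therefore

$$
\sum_ic_i(\Sigma_0-\Sigma_1)_{ii}=\sum_{i<j}(c_i+c_j)\,u_{ij}^2 .
$$

For a separated alternative, this gives $\sum_i(1-R_i)_+\gtrsim n\rho$. Since $\phi(R)\ge(1-R)^2/4$ for $R\le1$, the Cauchy–Schwarz inequality yields $\sum_{R_i<1}\phi(R_i)\gtrsim n\rho^2$.

By (S16) and Theorem 2, $\Delta\ge c\,n\rho^2-C$. Since $\Delta\ge0$ and $n\rho^2=\lambda^2/n$, we conclude that $1+\Delta\gtrsim1+\lambda^2/n$. ∎
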